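\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\El{\mathcal{E}}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Nearly Tight Query Complexity at Every Accuracy for\\ Distributed Non-Smooth Convex Optimization with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many subgradients a server must request from $m$ agents in order to minimize the average of their convex, $1$-Lipschitz cost functions over the unit ball of $\R^d$ to accuracy $\epsilon$. The stochastic subgradient method uses $O(\epsilon^{-2})$ queries, and cutting-plane methods use $O(md\log(1/\epsilon))$. We determine the randomized query complexity for every $\epsilon\le 1/2$, up to factors polylogarithmic in $md/\epsilon$, provided that $m\ge d^{C}$ for a large absolute constant $C$. It is
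\[
\min\left\{\epsilon^{-2},\ \ m+(md)^{1/3}\epsilon^{-2/3},\ \ m\sqrt d\right\}.
\]
In particular, accuracy $1/m$ takes about $d^{1/3}$ queries per agent. The lower bound needs only $m\ge d$. The upper bound holds for every $m$ with an additive term polynomial in $d$ and $\log(m/\epsilon)$. It comes from a method in which the server learns a pre-conditioner from randomly sampled agents, and uses it to detect the few agents that need close attention.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

This paper studies a system made of one server and $m$ agents. Agent $i$ holds a convex {\em local cost function} $F^i:\R^d\to\R$, such as the absolute or hinge loss on its data. The server has no access to the data. It can {\em query} an agent of its choice at a point of its choice, and it then receives the value and one subgradient of that agent's cost. Let $\B$ be the Euclidean unit ball and let
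\begin{align}
x^*\in\arg\min_{x\in\B}F(x),\qquad F(x)=\frac1m\sum_{i=1}^mF^i(x). \label{eqn:opt}
\end{align}
The server seeks an {\em $\epsilon$-solution}, that is, a point $x\in\B$ with $F(x)\le F(x^*)+\epsilon$.

For least-squares costs, Chakrabarti, Gupta and Chopra~\cite{cgc} proposed that the server speed up stochastic gradient descent (SGD) by learning a pre-conditioner from randomly chosen agents. They proved convergence to a neighborhood of the solution, and supported the speed-up by experiments. Their work raises a basic question. If the server may learn the geometry of the problem in any way it likes, how far can it reduce the number of queries?

For smooth costs, variance reduction gives large savings~\cite{svrg,katyusha}. For non-smooth costs, the standard variance-reduction results use a proximal oracle~\cite{ws} or the structure of linear predictors~\cite{swd}. With subgradients alone, the best general bounds that we know in the literature are $O(\epsilon^{-2})$ for SGD and $O(md\log(1/\epsilon))$ for cutting-plane methods~\cite{ny}. Dong et al.~\cite{dong} improve the latter when each cost depends on few coordinates, but not in general. The tight bounds of Woodworth and Srebro~\cite{ws} allow proximal queries. For $\epsilon\ll m^{-1/2}$ their hard instances have dimension larger than $m$, so they do not cover the case of many more agents than parameters.

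In this paper, we answer the question for Lipschitz convex costs when $m$ exceeds a fixed power of $d$. Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:comp} relates it to earlier work. All proofs are in Appendix~\ref{app}.

\subsection{Summary of Our Contributions}

\begin{theorem*}[{\it informal}]
Suppose that the local costs are convex and $1$-Lipschitz, and that $m\ge d^C$ for a large absolute constant $C$. Up to factors polylogarithmic in $md/\epsilon$, the number of queries that a randomized algorithm needs to find an $\epsilon$-solution is
\begin{align}
Q^\star=\min\left\{\epsilon^{-2},\ \ m+(md)^{1/3}\epsilon^{-2/3},\ \ m\sqrt d\right\}. \label{eqn:qstar}
\end{align}
\end{theorem*}

\begin{enumerate}[(i)]
\item The first term is attained by SGD. We give a single algorithm that attains the other two, up to logarithmic factors and an additive polynomial in $d$.
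\item We prove a matching lower bound for every randomized algorithm whenever $m\ge d$. It loses only a factor $O(\sqrt{\log 2m})$.
\end{enumerate}

\section{SUBGRADIENT METHOD WITH SAMPLED PRE-CONDITIONING}
\label{sec:algo}

The algorithm works in stages, each of which halves a bound on the error. In a stage, the server makes its queries near an {\em anchor} point that moves about $J$ times. At each new anchor it {\em probes} all the agents at a few random points, and {\em flags} those whose costs are not nearly affine there. Flagged agents are treated exactly, and the others are sampled. The pre-conditioner estimates the covariance of the distribution behind the probes.

We need some notation. Write $a_+=\max\{a,0\}$ and $\norm v_K=(v^TKv)^{1/2}$. A {\em cut} of a convex function at $x$ is an affine minorant that is exact at $x$, so a query returns a cut. Let $\gamma_0>0$ be a small absolute constant and $C_0\ge7$ a large one. The parameters are
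\begin{align}
L&=\left\lceil\log_2\frac{4md}{\epsilon}\right\rceil, &
\gamma&=\frac{\gamma_0}{L^2}, &
J&=\gamma^{-4}\left(1+\min\left\{\sqrt d,\ \frac{d^{1/3}}{(m\epsilon)^{2/3}}\right\}\right), \label{eqn:J}\\
\tau&=\frac1{1+\gamma J}, &
T&=\lceil d^2\gamma^{-13}\rceil, &
p&=(\gamma/d)^{C_0}. \nonumber
\end{align}
If $m<1/p$, the server simply runs the ellipsoid method on $F$. From now on, $m\ge1/p$.

For a convex body $\X$ and $\theta\in\R^d$, let $q_\theta$ be the probability density on $\X$ proportional to $e^{\theta^Tx}$. Let $\mu_\theta$ and $\Sigma_\theta$ be its mean and covariance. We say that $\theta$ {\em fits $x$ in $\X$} if $\norm{x-\mu_\theta}_{\Sigma_\theta^{-1}}\le1/J$.

\subsection{Set-Up of Stage $k$}
\label{sub:setup}

Let $\Delta=2^{-k}$. The server holds a center $c$, a convex body $\X\subseteq\B$, a vector $\theta$, and $1$-Lipschitz affine functions $\ell_i\le F^i$ with average $\ell$. Define
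\begin{align}
D_i=\frac{F^i-\ell_i}{m\Delta}\ \ (1\le i\le m),\qquad
D_0=\frac{\ell-F(c)}{\Delta}+2,\qquad
P=\sum_{i=0}^mD_i=\frac{F-F(c)}{\Delta}+2. \label{eqn:D}
\end{align}
The {\em residuals} $D_1,\ldots,D_m$ are non-negative. Let $D_i^-$ denote the residuals of the previous stage. In stage $0$ we take $c=0$, $\X=\B$ and $\theta=0$, the $\ell_i$ are the cuts at $0$, and $D_i^-=D_i/2$.

To {\em probe at $y$}, the server draws $\lceil1/\gamma\rceil$ independent points $Y_j$ from $q_\theta$ on $\X$. It queries all the agents at $y$ and at the points $X_j=y+\gamma(Y_j-c)$, and sets
\begin{align}
s_i=4\max_jD_i^-(X_j)+2D_i(y),\qquad R=\{i\ge1:\ s_i>p\}. \label{eqn:score}
\end{align}
The agents in $R$ are {\em flagged}. The set-up has three parts.

\begin{itemize}
\item From samples of $q_\theta$, the server computes a {\em pre-conditioner} $K$ with $\frac12\Sigma_\theta\preceq K\preceq\Sigma_\theta$.
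\item It sets the anchor $y=c$ and probes there. It puts each unflagged agent in a set $S$ independently with probability $p$, and defines the next body
\begin{align}
\X^+=\{x\in\B:\ U(x)\le2/\gamma\},\qquad U=\frac1p\sum_{i\in S}D_i. \label{eqn:body}
\end{align}
Only the agents in $S$ are needed to test membership in $\X^+$, or to separate a point from it.
\item It defines the search region $\Z=(1-\gamma)\mathcal C+\gamma c$, where
\begin{align}
\mathcal C=\{w\in\X\cap\X^+:\ \theta^T(c-w)\le d/\gamma,\ \ D_0(w)\ge0\}. \label{eqn:region}
\end{align}
\end{itemize}

For a convex function $W$ and a standard Gaussian vector $\xi$, let
\begin{align}
Z_W(\xi)=\arg\min_{z\in\Z}\left\{W(z)+\frac\gamma2\norm z^2-\frac{\gamma^3}{d}\,\xi^TK^{-1/2}(z-c)\right\}. \label{eqn:leader}
\end{align}
The server maintains such a function $W$, starting from $W=0$.

\subsection{Steps in Each Iteration $t$}

\begin{itemize}
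\item {\em Step 1:} Let $D_R=D_0+\sum_{i\in R}D_i$. The server adds $D_R/T$ to $W$. It lets $z(t)$ be the average of $T^2$ independent copies of $Z_W(\xi)$, and sets
\begin{align}
x(t)=(1-\tau)y+\tau z(t). \label{eqn:x}
\end{align}
\item {\em Step 2:} The server finds $\theta(t)$ that fits $x(t)$ in $\X^+$. It adds $\psi_t/T$ to $W$, where
\[
\psi_t(w)=\Big(1+\frac\gamma d\,\theta(t)^T(w-x(t))\Big)_+ .
\]
\item {\em Step 3:} Let $h_i$ be the cut of $D_i$ that a query to agent $i$ at $x(t)$ gives. The server selects each agent $i\notin R$ independently with probability $J/T$. It queries each selected agent and adds $(h_i)_+/J$ to $W$.
\item {\em Step 4:} With probability $J/T$, the server queries all the agents to compute
\begin{align}
V(t)=D_R(z(t))+\sum_{i\notin R}h_i(z(t))_+ . \label{eqn:V}
\end{align}
If it does so and $V(t)\le6$, it moves the anchor to $y=x(t)$ and probes there, replacing $s_i$ and $R$.
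\end{itemize}

\subsection{End of the Stage}
\label{sub:end}

The server draws $t^*$ uniformly from $\{1,\ldots,T\}$ and sets $c^+=x(t^*)$ and $\theta^+=\theta(t^*)$. Let $M_i=D_i$ if agent $i$ was ever flagged in this stage. Otherwise let $M_i$ be the maximum of $0$ and the cuts $h_i$ received in Step~3. Put $M=D_0+\sum_iM_i$, so that $M\le P$.

Using the ellipsoid method, the server finds a convex combination $\lambda$ of cuts of $M$ with
\begin{align}
\min_\Z\lambda\ \ge\ \min_\Z M-0.1. \label{eqn:cert}
\end{align}
It has the form $\lambda=D_0+\sum_i\lambda_i$ with affine $\lambda_i\le D_i$. The new minorants are $\ell_i^+=\ell_i+m\Delta\lambda_i$.

\begin{algorithm}[h]
\caption{{\em Subgradient method with sampled pre-conditioning.}}\label{algo}
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$, as long as $2^{-k}>\epsilon$}
\State The server performs the set-up of Section~\ref{sub:setup}.
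\State For $t=1,\ldots,T$, the server performs Steps 1--4.
\State The server replaces $(c,\X,\theta,\ell_i)$ by $(c^+,\X^+,\theta^+,\ell_i^+)$.
\EndFor
\State The server outputs $c$.
\end{algorithmic}
\end{algorithm}

\section{COMPLEXITY ANALYSIS}
\label{sec:conv}

\subsection{Notation and Assumptions}

\begin{assumption}\label{asp}
Each $F^i:\R^d\to\R$ is convex and $1$-Lipschitz. The subgradient that agent $i$ returns at $x$ is an arbitrary but fixed function of $(i,x)$.
\end{assumption}

\begin{itemize}
\item Let $Q(m,d,\epsilon)$ be the least $q$ such that some randomized algorithm makes at most $q$ queries and, on every instance satisfying Assumption~\ref{asp}, outputs an $\epsilon$-solution with probability at least $2/3$.
\item Every query is counted, including those used to sample from $q_\theta$ or to evaluate $W$. The server's arithmetic is not counted.
\item The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.
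\end{itemize}

\subsection{Main Theorem}

\begin{theorem}\label{thm}
There is an absolute constant $C$ such that the following hold for all $m,d\ge1$ and $0<\epsilon\le1/2$, with $Q^\star$ as in~\eqref{eqn:qstar} and $L$ as in~\eqref{eqn:J}.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{asp}, with probability at least $2/3$, Algorithm~\ref{algo} outputs an $\epsilon$-solution after at most
\[
L^C\left(\min\left\{m+(md)^{1/3}\epsilon^{-2/3},\ m\sqrt d\right\}+d^C\right)\quad\text{queries.}
\]
\item If $m\ge d$, then $Q(m,d,\epsilon)\ge Q^\star/\big(C\sqrt{\log 2m}\big)$.
\item If $m\ge d^C$, then $L^{-C}Q^\star\le Q(m,d,\epsilon)\le2L^CQ^\star$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sub:proof}. For $m\ge d^C$, and up to logarithmic factors, the theorem has the following consequences.
\begin{itemize}
\item Variance reduction does not need smoothness. With about one query per agent the server reaches accuracy $\sqrt d/m$, whereas the guarantee for SGD is $1/\sqrt m$. No algorithm does better with this budget.
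\item Beyond that accuracy, reducing the error by a factor $u$ multiplies the number of queries by $u^{2/3}$.
\item This growth stops at $\epsilon=d^{-1/4}/m$. From there on, $\sqrt d$ queries per agent are necessary and sufficient.
\end{itemize}

The exponent $2/3$ arises as follows, ignoring logarithms. We must show that adding the cut of an unflagged agent, with value $v$ at $z(t)$, makes progress about $v/J$. The probes show that this cut has slope about $v/J$ at most in the pre-conditioned norm. The Gaussian term in~\eqref{eqn:leader} then gives the required progress if $v\lesssim J^2/d$. The quadratic term gives it if $v\gtrsim1/(Jm^2\epsilon^2)$. The two ranges meet when $J^3=d/(m\epsilon)^2$. Only $v=O(1)$ matters, so the first range suffices once $J=\sqrt d$.

\section{COMPARISONS WITH EXISTING RESULTS}
\label{sec:comp}

Table~\ref{tab} compares Theorem~\ref{thm} with the classical bounds.

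\begin{table}[h]
\centering
\caption{\it Numbers of queries for $m\ge d^C$, without logarithmic factors.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|}
\hline
Accuracy & Better of SGD and cutting planes & Theorem~\ref{thm} (tight)\\
\hline\hline
$\epsilon\ge m^{-1/2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\ \hline
$\sqrt d/m\le\epsilon\le m^{-1/2}$ & $\min\{\epsilon^{-2},md\}$ & $m$\\ \hline
$d^{-1/4}/m\le\epsilon\le\sqrt d/m$ & $md$ & $(md)^{1/3}\epsilon^{-2/3}$\\ \hline
$\epsilon\le d^{-1/4}/m$ & $md$ & $m\sqrt d$\\ \hline
\end{tabular}
\end{table}

The closest earlier results are those of Woodworth and Srebro~\cite{ws}. They show that $\min\{\epsilon^{-2},m+\sqrt m/\epsilon\}$ is nearly tight in unrestricted dimension, when proximal queries are allowed. In our range of dimensions $Q^\star$ is never larger, although we use only subgradients. The expression $d^{1/3}\epsilon^{-2/3}$ also occurs in~\cite{bjlls}, as an upper bound on the number of parallel rounds needed for one function.

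Our proofs build on several known ideas.
\begin{itemize}
\item The rule~\eqref{eqn:leader} is a perturbed leader~\cite{kv}, and its mean is a functional Steiner point. The bound on its movement adapts an argument from convex body chasing~\cite{bklls,sellke}.
\item The coupling~\eqref{eqn:x} with a randomly refreshed anchor follows Katyusha and its loopless variant~\cite{katyusha,loopless}.
\item Using a random subset of the agents to ensure that few others matter goes back to Clarkson~\cite{clarkson}.
\item Step~2 uses the entropic barrier~\cite{be}, which Dong et al.~\cite{dong} applied to finite sums in a different way.
\item The lower bound combines parallel chains, as in~\cite{ws}, with a variant of the wall function of~\cite{bjlls}. Chains with links hidden among the components also appear in~\cite{rfgs}.
\end{itemize}

\section{SUMMARY}

We have determined, up to logarithmic factors, the number of subgradient queries needed to minimize an average of $m\ge d^C$ Lipschitz convex costs at every accuracy. Between the accuracies $\sqrt d/m$ and $d^{-1/4}/m$ it is $(md)^{1/3}\epsilon^{-2/3}$. The constant $C$ is large because the algorithm uses general sampling routines, so we do not propose it as a practical method. The lower bound uses non-smooth costs and says nothing about least squares. We leave open whether the additive term $d^C$ can be reduced to $d$.

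\begin{thebibliography}{99}
\small
\bibitem{cgc} K.~Chakrabarti, N.~Gupta, N.~Chopra. Accelerating distributed SGD for linear regression using iterative pre-conditioning. arXiv:2011.07595, 2020.
\bibitem{svrg} R.~Johnson, T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. {\em NeurIPS}, 2013.
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. {\em STOC}, 2017.
\bibitem{ws} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. {\em NeurIPS}, 2016.
\bibitem{swd} C.~Song, S.~J.~Wright, J.~Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. arXiv:2102.13643, 2021.
\bibitem{ny} A.~Nemirovski, D.~Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{dong} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan, G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
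\bibitem{bjlls} S.~Bubeck, Q.~Jiang, Y.~T.~Lee, Y.~Li, A.~Sidford. Complexity of highly parallel non-smooth convex optimization. {\em NeurIPS}, 2019.
\bibitem{kv} A.~Kalai, S.~Vempala. Efficient algorithms for online decision problems. {\em J. Comput. Syst. Sci.}, 2005.
\bibitem{bklls} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li, M.~Sellke. Chasing nested convex bodies nearly optimally. {\em SODA}, 2020.
\bibitem{sellke} M.~Sellke. Chasing convex bodies optimally. {\em SODA}, 2020.
\bibitem{loopless} D.~Kovalev, S.~Horv\'ath, P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. {\em ALT}, 2020.
\bibitem{clarkson} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. {\em J. ACM}, 1995.
\bibitem{be} S.~Bubeck, R.~Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. {\em Math. Oper. Res.}, 2019.
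\bibitem{rfgs} M.~Rudomanov, I.~Fomin, A.~V.~Gasnikov, F.~S.~Stonyakin. Descending Everest, Part II: oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.
\bibitem{chewi} S.~Chewi. The entropic barrier is $n$-self-concordant. arXiv:2112.10947, 2021.
\bibitem{nn} Y.~Nesterov, A.~Nemirovskii. {\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{lv07} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. {\em Random Struct. Algorithms}, 2007.
\bibitem{milman} E.~Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. {\em Int. Math. Res. Not.}, 2015.
\bibitem{lv06} L.~Lov\'asz, S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. {\em FOCS}, 2006.
\bibitem{bdk} R.~Badenbroek, E.~de~Klerk. Complexity analysis of a sampling-based interior point method for convex optimization. {\em Math. Oper. Res.}, 2022.
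\bibitem{nor} A.~Nemirovski, S.~Onn, U.~G.~Rothblum. Accuracy certificates for computational problems with convex structure. {\em Math. Oper. Res.}, 2010.
\end{thebibliography}

\appendix
\section{PROOFS}
\label{app}

Throughout, $\gamma_0$ is sufficiently small, and the constants in $O(\cdot)$ do not depend on it. There are at most $L$ stages, and $\Delta>\epsilon$ in each. We put $\omega=\gamma^7/d$, so that $p\le\omega$.

\subsection{Preliminary Results}
\label{sub:prelim}

{\bf (a) The entropic barrier.}
For a convex body $\X\subseteq\B$, let $\Lambda(\theta)=\log\int_\X e^{\theta^Tx}dx$, and let $\phi$ be its Fenchel conjugate. Then $\nabla\phi(\mu_\theta)=\theta$ and $\nabla^2\phi(\mu_\theta)=\Sigma_\theta^{-1}$. The function $\Lambda$ is self-concordant, and $\phi$ is a $d$-self-concordant barrier for $\X$~\cite{be,chewi}. We use these standard properties of such barriers~\cite{nn}.
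\begin{itemize}
\item If $\norm v_{\Sigma_\theta^{-1}}\le1/2$, then $\mu_\theta+v\in\X$ and $\phi(\mu_\theta+v)\le\phi(\mu_\theta)+\theta^Tv+\norm v^2_{\Sigma_\theta^{-1}}$.
\item We have $\norm\theta_{\Sigma_\theta}\le\sqrt d$, and $\theta^T(w-\mu_\theta)\le d$ for all $w\in\X$.
\item If $x+r\B\subseteq\X$, then $\phi(x)-\min\phi\le d\log(3/r)$.
\end{itemize}
The first two, with the convexity of $\phi$, show that if $\theta$ fits $x$ in $\X$, then for all $w\in\X$,
\begin{align}
\theta^T(w-x)\le2d,\qquad \theta^T(x-w)\ge\phi(x)-\phi(w)-J^{-2}. \label{eqn:fit}
\end{align}

\noindent{\bf (b) Log-concave distributions.}
Let $Y\in\R^d$ be log-concave with mean $\mu$ and covariance $\Sigma$. A closed halfspace that contains $w$ has probability at least $1/e-\norm{w-\mu}_{\Sigma^{-1}}$~\cite{lv07}. E.~Milman's bound on the mean width of the $L_d$-centroid body~\cite{milman} states that, for an independent standard Gaussian $\xi$,
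\begin{align}
\E_\xi\left(\E_Y\big|\xi^T\Sigma^{-1/2}(Y-\mu)\big|^d\right)^{1/d}=O\big(d\log^2(1+d)\big). \label{eqn:milman}
\end{align}

\noindent{\bf (c) Subroutines.}
Suppose that $x+r\B\subseteq\X\subseteq\B$ for known $x$ and $r$, and that $\X$ has a separation oracle.
\begin{itemize}
\item One can sample from $q_\theta$ within total variation $\zeta$ using a number of oracle calls polynomial in $d$ and $\log\frac{2+\norm\theta}{r\zeta}$~\cite{lv06}. Empirical moments then estimate $\mu_\theta$ and $\Sigma_\theta$ to any inverse-polynomial accuracy relative to $\Sigma_\theta$.
\item To fit $\theta$ to $x$, apply the damped Newton method with these estimates to $\Lambda(\theta)-\theta^Tx$, starting at $0$; see also~\cite{bdk}. The Newton decrement is $\norm{x-\mu_\theta}_{\Sigma_\theta^{-1}}$. The initial gap is $\phi(x)-\min\phi\le d\log(3/r)$, and each step with decrement at least $1/(2J)$ gains $\Omega(J^{-2})$. On the initial sublevel set, $\norm\theta=O(d\log(3/r)/r)$. So polynomially many calls suffice.
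\item The ellipsoid method minimizes a $G$-Lipschitz convex function over $\X$ to accuracy $\zeta$ in $O(d^2\log(2+\frac{dG}{r\zeta}))$ calls. It also returns a convex combination of cuts whose minimum over $\X$ is within $\zeta$ of the optimum~\cite{nor}. This gives~\eqref{eqn:cert}.
\end{itemize}
The objective in~\eqref{eqn:leader} is strongly convex. We compute each copy of $Z_W(\xi)$ as a point of $\Z$ whose error is at most $\omega/2$ in $\norm\cdot_{K^{-1}}$ and changes $D_R$ by at most $\gamma$. We run the randomized subroutines with total error probability at most $\gamma$ per stage. At this cost in probability, we may treat the samples as exact and the subroutines as correct.

\subsection{Notations and Invariants}

Put $r_k=\gamma^k\epsilon/m$. We call the state at the start of stage $k$ {\em valid} if the following hold.
\begin{itemize}
\item[(I1)] $\ell(c)\ge F(c)-\Delta$ and $\ell(x^*)\ge F(c)-\Delta$.
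\item[(I2)] $\theta$ fits $c$ in $\X$, and $\theta^T(c-x^*)\le d/\gamma$.
\item[(I3)] $x^*\in\X$ and $c+r_k\B\subseteq\X$.
\item[(I4)] There is a set $N$ of at most $kd/(\gamma^3p)$ agents such that $\sum_{i\notin N}\min\{D_i^-(x),p\}\le9d/\gamma$ for all $x\in\X$.
\end{itemize}
The initial state is valid, because the costs are $1$-Lipschitz. By (I1), a valid state has $F(c)\le F(x^*)+\Delta$.

Fix a stage that starts from a valid state, and let
\[
P^*=P(x^*),\qquad z^*=(1-\gamma)x^*+\gamma c,\qquad \El=\{v:\ \norm v_{K^{-1}}\le1/20\}.
\]
By (I1), $1\le P^*\le2=P(c)$, and so $P(z^*)\le P^*+\gamma$. At both $c$ and $x^*$ we have $D_0\ge1$ and $\sum_{i\ge1}D_i\le1$. Every point of $c+\El$ is within $1/10$ of $\mu_\theta$ in $\norm\cdot_{\Sigma_\theta^{-1}}$. In particular, $c+\El\subseteq\X$.

\subsection{Properties of the Pre-Conditioner}

The first lemma shows that the scores $s_i$ are mostly small, and that they bound the residuals near the anchor.

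\begin{lemma}\label{lem:probe}
Let $y\in(1-\gamma)\X+\gamma c$ satisfy $\sum_{i\ge1}D_i(y)\le6$. A probe at $y$ always gives
\begin{align}
\sum_i\min\{s_i,p\}\le(k+1)d/\gamma^3\le d/\gamma^4. \label{eqn:sum}
\end{align}
With probability at least $1-\gamma/(T+1)$, it also gives
\begin{align}
D_i\le s_i\ \text{ on }\ y+\gamma\El\ \text{ for every agent } i. \label{eqn:flat}
\end{align}
\end{lemma}

\begin{proof}
Each $X_j$ lies in $\X$, by convexity. By (I4), the sum in~\eqref{eqn:sum} is at most $kd/\gamma^3+4\lceil1/\gamma\rceil\cdot9d/\gamma+12$, which proves~\eqref{eqn:sum}.

Let $y+\gamma v$ maximize $D_i^-$ over $y+\gamma\El$, and let $g$ be a subgradient there. Then
\[
D_i^-(X_j)\ge D_i^-(y+\gamma v)+\gamma g^T(Y_j-c-v).
\]
By (b), the last term is non-negative with probability at least $1/e-1/10>1/4$. So, except with probability $m(3/4)^{1/\gamma}\le\gamma/(T+1)$, we have $D_i^-\le\max_jD_i^-(X_j)$ on $y+\gamma\El$ for all $i$. The function $D_i-2D_i^-$ is affine, and the residuals are non-negative. Hence, for $u\in\gamma\El$,
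\begin{align*}
D_i(y+u)&\le D_i(y+u)+D_i(y-u)\\
&=2D_i(y)+2\big(D_i^-(y+u)+D_i^-(y-u)-2D_i^-(y)\big)\le s_i. \qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:body}
With probability $1-O(\gamma)$, the set-up has the following properties.
\begin{enumerate}[(i)]
\item The probe at $c$ satisfies~\eqref{eqn:flat}, and $\mathcal C$ contains $x^*$ and $c+r_k\B$. In particular, $c,z^*\in\Z\subseteq\mathcal C$.
\item For every $x\in\Z$, the body $\X^+$ contains $x+r_{k+1}\B$ and $x+(\gamma^6/d)\El$.
\item Invariant (I4) holds for stage $k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:probe} and Markov's inequality, with probability $1-O(\gamma)$ we have~\eqref{eqn:flat} at $c$, together with
\[
U(c)\le1/\gamma,\qquad U(x^*)\le1/\gamma,\qquad \frac1p\sum_{i\in S}s_i\le d/\gamma^5 .
\]
With (I1)--(I3), this gives $x^*\in\mathcal C$. The Lipschitz constant of $U$ is at most $2/(p\Delta)\le2m/\epsilon$, so $c+r_k\B\subseteq\X^+$. On this ball $D_0\ge1-r_k/\Delta\ge0$. Also $\theta^T(c-w)\le2d$ there, by~\eqref{eqn:fit} applied to $2c-w$. This proves (i).

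On $c+\gamma\El$ we have $U\le d/\gamma^5$. By convexity, $U\le2/\gamma$ on $c+(\gamma^5/d)\El$. Since $\Z\subseteq(1-\gamma)\X^++\gamma c$, we obtain (ii).

For (iii), let $N$ be the set of agents flagged at $c$. By~\eqref{eqn:sum}, $|N|\le(k+1)d/(\gamma^3p)$. Put
\[
A(x)=\sum_{i\notin N}\min\{D_i(x),p\},\qquad \widehat A(x)=\sum_{i\in S}\min\{D_i(x)/p,1\}\le U(x).
\]
Then $\widehat A(x)$ is a sum of independent variables in $[0,1]$ with mean $A(x)$. If $A(x)\ge8d/\gamma$, the Chernoff bound gives $\widehat A(x)\ge4d/\gamma$ except with probability $e^{-d/\gamma}$. Take a union bound over an $\epsilon/(2m)$-net of $\B$ with at most $e^{dL}$ points. Both functions change by at most $1$ between a point and its nearest net point. Since $\widehat A\le2/\gamma$ on $\X^+$, we get $A\le8d/\gamma+1\le9d/\gamma$ on $\X^+$.
\end{proof}

From now on we condition on a set-up with these properties. Let $\Phi(W)$ be the expected minimum value in~\eqref{eqn:leader}, and let $\bar z(W)=\E Z_W(\xi)$. The next lemma bounds the movement of $\bar z$ in two different norms.

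\begin{lemma}\label{lem:stable}
Let $W$ and $H$ be Lipschitz convex functions with $H\ge0$ on $\Z$. Put $\delta=\Phi(W+H)-\Phi(W)$ and $u=\bar z(W+H)-\bar z(W)$.
\begin{enumerate}[(i)]
\item $\Phi(0)\ge-\gamma$ and $\Phi(W)\le\min_\Z W+\gamma$. The diameter of $\Z$ in $\norm\cdot_{K^{-1}}$ is at most $d/\gamma^3$.
\item $\max_\Z H\ge\delta\ge\E H(Z_{W+H}(\xi))\ge H(\bar z(W+H))\ge0$.
\item $\norm u_{K^{-1}}\le d\delta/\gamma^4+\omega$.
\item If $H$ is $G$-Lipschitz, then $\norm u\le G/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $w\in\mathcal C$ and let $Y\sim q_\theta$ on $\X$. By~\eqref{eqn:region} and~\eqref{eqn:fit}, $\theta^T(Y-w)\le2d/\gamma$. The point $Y'=(1-\gamma)Y+\gamma w$ lies in $\X$. Its density relative to $q_\theta$, evaluated at $Y'$, is $(1-\gamma)^{-d}e^{\gamma\theta^T(Y-w)}\le e^{3d}$. So for every $v$,
\[
\gamma\,v^T(w-\mu_\theta)=\E\,v^T(Y'-\mu_\theta)\le\big(\E|v^T(Y'-\mu_\theta)|^d\big)^{1/d}\le e^3\big(\E|v^T(Y-\mu_\theta)|^d\big)^{1/d}.
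\]
Take $v=\Sigma_\theta^{-1/2}\xi$ and apply~\eqref{eqn:milman}. Since $K^{-1}\preceq2\Sigma_\theta^{-1}$, Jensen's inequality lets us replace $\Sigma_\theta$ by $K$ at the cost of a factor $\sqrt2$. Translations do not affect the expectation, so
\[
\E\max_{z\in\Z}\xi^TK^{-1/2}(z-c)=O\big(\gamma^{-1}d\log^2(1+d)\big)\le d/\gamma^2 .
\]
This gives $\Phi(0)\ge-\gamma$. Restricting the maximum to two points bounds the diameter by $\sqrt{2\pi}\,d/\gamma^2$. The upper bound on $\Phi(W)$ follows by evaluating the objective at a minimizer of $W$.

(ii) Let $f(\xi)$ be the increase in the minimum value of~\eqref{eqn:leader} when $H$ is added, so that $\delta=\E f$. Comparing the two minimizers gives $H(Z_{W+H}(\xi))\le f(\xi)\le H(Z_W(\xi))$. Now take expectations and use Jensen's inequality.

(iii) We have $f\ge0$ and $\nabla f=-(\gamma^3/d)K^{-1/2}(Z_{W+H}-Z_W)$. By (i), $\norm{\nabla f}\le1$, so the Gaussian Poincar\'e inequality gives $\E f^2\le\delta^2+1$. Gaussian integration by parts gives $(\gamma^3/d)K^{-1/2}u=-\E[\xi f(\xi)]$. For a unit vector $v$, split the expectation at $|v^T\xi|=1/(2\gamma)$ and use the Cauchy--Schwarz inequality on the tail:
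\[
\big|\E[v^T\xi\,f(\xi)]\big|\le\frac{\delta}{2\gamma}+2(\delta+1)e^{-1/(32\gamma^2)}\le\frac\delta\gamma+\frac{\gamma^3\omega}{d}.
\]

(iv) Strong convexity gives $\gamma\norm{Z_{W+H}-Z_W}^2\le H(Z_W)-H(Z_{W+H})\le G\norm{Z_{W+H}-Z_W}$.
\end{proof}

\subsection{Progress in One Iteration}

Let $\Phi_t$ be the value of $\Phi(W)$ after iteration $t$. The quantity $V(t)$ in~\eqref{eqn:V} is defined whether or not the server computes it.

For $i\notin R$ we have $D_i(x(t))=h_i(x(t))\le(1-\tau)D_i(y)+\tau h_i(z(t))_+$. Together with the convexity of $D_R$, this gives
\begin{align}
P(x(t))\le(1-\tau)P(y)+\tau V(t). \label{eqn:couple}
\end{align}
Hence every anchor lies in $\Z$ and has $P(y)\le6$. So Lemma~\ref{lem:probe} applies to all the probes. Except with probability $\gamma$, all of them satisfy~\eqref{eqn:flat}.

\begin{lemma}\label{lem:progress}
For every $t$, we have $\ T\,\E[\Phi_t-\Phi_{t-1}]\ge\E\big[\min\{V(t),6\}+\psi_t(z(t))\big]-O(\gamma)$.
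\end{lemma}

\begin{proof}
Write $x=x(t)$ and $z=z(t)$. Let $\delta_1,\delta_2,\delta_3\ge0$ be the increases of $\Phi$ in Steps 1, 2 and 3. By Lemma~\ref{lem:stable}(ii) and the convexity of $D_R$,
\begin{align}
T\,\E\delta_1\ge\E D_R(z)-\gamma. \label{eqn:d1}
\end{align}
By~\eqref{eqn:fit}, $\psi_t\le1+2\gamma$ on $\Z$. It therefore suffices to prove, with $v_i=h_i(z)_+$, that
\begin{align}
T\delta_2\ge\psi_t(z)-O(\gamma),\qquad T\,\E\delta_3\ge\min\Big\{\sum_{i\notin R}v_i,\ 6\Big\}-O(\gamma), \label{eqn:d23}
\end{align}
outside an event of probability $O(\gamma)$. Here the expectation is over the selections in Step~3 only. Both right-hand sides are $O(1)$, so the exceptional event costs $O(\gamma)$.

We may thus assume that~\eqref{eqn:flat} holds at the current anchor. By the diameter bound and Chebyshev's inequality, we may also assume that $z$ is within $\omega$ of the point $\bar z(W)$ obtained after Step~1. All distances in this proof are in $\norm\cdot_{K^{-1}}$.

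\medskip\noindent{\em The increase $\delta_2$.}
We have $\delta_2\le2/T$. By Lemma~\ref{lem:stable}(iii), $\bar z(W)$ is within $3\omega$ of $z$ after Step~2. Lemma~\ref{lem:body}(ii) and~\eqref{eqn:fit} give $\norm{\theta(t)}_K\le40d^2/\gamma^6$. So $\psi_t$ changes by at most $120\gamma^2$ over distance $3\omega$. Lemma~\ref{lem:stable}(ii) now gives the first inequality in~\eqref{eqn:d23}.

\medskip\noindent{\em The increase $\delta_3$.}
If $\E\delta_3\ge6/T$, there is nothing to prove. Otherwise, add the selected functions to $W$ in order of their index, and fix $i\notin R$. By Markov's inequality, with probability at least $1-\gamma$ the agents before $i$ increase $\Phi$ by at most $6/(\gamma T)$. This event is independent of whether $i$ is selected. On it, Lemma~\ref{lem:stable}(iii) puts $\bar z(W)$ within $5\omega$ of $z$.

Let $a/J$ be the increase of $\Phi$ caused by adding $(h_i)_+/J$ at this moment. We claim that, on this event,
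\begin{align}
a\ge(1-O(\gamma))\min\{v_i,6\}-120\,\omega s_i/\gamma. \label{eqn:single}
\end{align}
We may assume $a<\min\{v_i,6\}$, and so $v_i=h_i(z)>0$.

Let $g$ be the gradient of $h_i$. From $h_i\le D_i$ and~\eqref{eqn:flat}, we get $h_i(y)+(\gamma/20)\norm g_K\le s_i$. From $h_i(x)\ge0$ and~\eqref{eqn:x}, we get $-h_i(y)\le v_i/(\gamma J)$. Therefore
\begin{align}
\norm g_K\le\frac{20}\gamma\Big(s_i+\frac{v_i}{\gamma J}\Big). \label{eqn:slope}
\end{align}
Let $u$ be the resulting movement of $\bar z$. Lemma~\ref{lem:stable}(ii) gives
\begin{align}
v_i-a\le5\omega\norm g_K+|g^Tu|. \label{eqn:loss}
\end{align}

{\em Case 1: $a\le\gamma^7J^2/d$.} By Lemma~\ref{lem:stable}(iii), \eqref{eqn:slope} and $a\le v_i$,
\[
v_i-a\le\norm g_K\Big(6\omega+\frac{da}{\gamma^4J}\Big)
\le\frac{120\,\omega s_i}\gamma+v_i\Big(\frac{20\,ds_i}{\gamma^5J}+\frac{120\,\omega}{\gamma^2J}+\frac{20\,da}{\gamma^6J^2}\Big).
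\]
Since $s_i\le p\le\omega$, the last bracket is $O(\gamma)$. This proves~\eqref{eqn:single}.

{\em Case 2: $\gamma^7J^2/d<a<6$.} Then $J<\gamma^{-4}\sqrt d$. So the minimum in~\eqref{eqn:J} is attained by its second term, and $(m\epsilon)^{-2}\le\gamma^{12}J^3/d$. We also have $\norm g\le2/(m\epsilon)$. By Lemma~\ref{lem:stable}(iv),
\[
|g^Tu|\le\frac{\norm g^2}{\gamma J}\le\frac{4\gamma^{11}J^2}{d}\le\gamma a\le\gamma v_i .
\]
With~\eqref{eqn:slope} and~\eqref{eqn:loss}, this proves~\eqref{eqn:single}.

Agent $i$ is selected with probability $J/T$. Summing~\eqref{eqn:single} over $i\notin R$ therefore gives
\[
T\,\E\delta_3\ge(1-O(\gamma))\sum_{i\notin R}\min\{v_i,6\}-\frac{120\,\omega}\gamma\sum_{i\notin R}s_i .
\]
The last term is at most $120\gamma^2$, by~\eqref{eqn:sum}. This is the second inequality in~\eqref{eqn:d23}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\label{sub:proof}

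\subsubsection{Proof of Part (i)}

Steps I--III show that a valid state leads to a valid state with probability $1-O(\gamma)$.

\medskip\noindent{\bf Step I:} We bound $\E\Phi_T$ from below.
Let $\phi$ be the entropic barrier of $\X^+$, and put $\Pi=P+(\gamma/d)(\phi-\min\phi)$. Then $\Pi\ge0$ on $\Z$. Also $\Pi(c)\le3$, because $\log(3/r_k)\le1/\gamma$. Define
\[
\widehat P(t)=P(x(t))\ \text{ if } V(t)\le6,\qquad \widehat P(t)=5\ \text{ otherwise}.
\]
In both cases $\widehat P(t)\ge P^*$.

Write $x=x(t)$ and $z=z(t)$, and let $y$ and $y'$ be the anchors before and after iteration $t$. Note that $(1-\tau)/\tau=\gamma J$, and so $z-x=\gamma J(x-y)$. Inequalities~\eqref{eqn:couple} and~\eqref{eqn:fit} give
\[
V(t)\ge P(x)+\gamma J\big(P(x)-P(y)\big),\qquad
\psi_t(z)\ge1+\gamma J\cdot\frac\gamma d\big(\phi(x)-\phi(y)\big)-\gamma .
\]
If $V(t)\le6$, then $y'=x$ with probability $J/T$, and $y'=y$ otherwise. If $V(t)>6$, then $y'=y$. In both cases, taking the expectation over the coin in Step~4,
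\[
\min\{V(t),6\}+\psi_t(z)\ge1+\widehat P(t)+\gamma T\,\E[\Pi(y')-\Pi(y)]-\gamma .
\]
Insert this in Lemma~\ref{lem:progress} and sum over $t$. The terms with $\Pi$ telescope, and $\Phi_0\ge-\gamma$. Thus
\begin{align}
\E\Phi_T\ge1+\E\widehat P(t^*)-O(\gamma). \label{eqn:lower}
\end{align}

\noindent{\bf Step II:} We bound $\E\Phi_T$ from above.
Let $\beta_i$ be the total weight that agent $i$ receives in $W$. It gains $1/T$ in each iteration in which $i$ is flagged, and $1/J$ in each in which $i$ is selected. The increments of $J\beta_i$ lie in $[0,1]$ and have conditional mean $J/T$. Hence $\E e^{\gamma J\beta_i}\le e^{J(e^\gamma-1)}$. For $\beta=\max\{1,\beta_1,\ldots,\beta_m\}$, Jensen's inequality gives
\[
\E\beta\le\frac{\log(m+1)+J(e^\gamma-1)}{\gamma J}\le1+2\gamma .
\]
On $\Z$, the final function $W$ is at most $\beta M+\frac1T\sum_t\psi_t$. Put $M^*=\min_\Z M$, so that $M^*\le P(z^*)\le P^*+\gamma$. Apply Lemma~\ref{lem:stable}(i), evaluating $W$ first at a minimizer of $M$ and then at $z^*$:
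\begin{align}
\E\Phi_T\le\E M^*+1+O(\gamma),\qquad \E\Phi_T\le P^*+\E\psi_{t^*}(z^*)+O(\gamma). \label{eqn:upper}
\end{align}

\noindent{\bf Step III:} We restore the invariants.
By~\eqref{eqn:lower} and~\eqref{eqn:upper}, each of the non-negative variables
\[
\widehat P(t^*)-P^*,\qquad P^*+\gamma-M^*,\qquad 1+2\gamma-\psi_{t^*}(z^*)
\]
has expectation $O(\gamma)$. With probability $1-O(\gamma)$, all three are at most $0.1$. Assume this.

The first bound forces $V(t^*)\le6$, and so $P(c^+)\le P^*+0.1$. The second, with~\eqref{eqn:cert}, gives $\lambda\ge P^*-0.2$ on $\Z$, and in particular at $c^+$ and $z^*$. Since $\lambda(c)\le P(c)=2$,
\[
\lambda(x^*)=\frac{\lambda(z^*)-\gamma\lambda(c)}{1-\gamma}\ge P^*-0.3 .
\]
So $\lambda\ge P(c^+)-1/2$ at both $c^+$ and $x^*$. As $\lambda=(\ell^+-F(c))/\Delta+2$, this is (I1) with $\Delta/2$ in place of $\Delta$. Each $\ell_i^+$ is a convex combination of $\ell_i$ and cuts of $F^i$, so it is again a $1$-Lipschitz minorant.

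The third bound gives $(\theta^+)^T(c^+-z^*)\le0.1\,d/\gamma$. By~\eqref{eqn:fit},
\[
(1-\gamma)(\theta^+)^T(c^+-x^*)=(\theta^+)^T(c^+-z^*)+\gamma(\theta^+)^T(c-c^+)\le0.1\,d/\gamma+2\gamma d .
\]
This proves (I2). Invariants (I3) and (I4) follow from Lemma~\ref{lem:body}.

All the stages therefore succeed with probability $1-O(L\gamma)\ge0.9$. The output is then an $\epsilon$-solution, by (I1).

\medskip\noindent{\bf Step IV:} We count the queries made before the first failure.
The probes and Steps 3 and 4 use $O(mJ/\gamma)$ queries per stage in expectation.

All other queries are made by the subroutines of Appendix~\ref{sub:prelim}(c). These call the oracles for $\X$, $\X^+$ and $\Z$, or evaluate $W$ or $M$. The logarithms of all the radii, Lipschitz constants and tolerances involved are polynomial in $1/\gamma$ in absolute value, whatever $p\ge1/m$ is. For $K^{-1/2}$ this holds because $\Z$ contains a ball of radius $r_k/2$ and has diameter at most $d/\gamma^3$ in $\norm\cdot_{K^{-1}}$. The event that some $\norm\xi$ exceeds $T^4$ has negligible probability, and we count it as a failure. So a stage makes at most $(d/\gamma)^{C_0}$ calls, for an absolute constant $C_0\ge7$ that does not depend on $p$. We use this constant in the definition of $p$.

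A call involves only the samples $S$ of this stage and the previous one, and the agents flagged in this stage. Each sample has expected size at most $pm$, so the samples account for $O(m)$ queries per stage. By~\eqref{eqn:sum}, at most $(T+1)d/(\gamma^4p)$ agents are flagged in a stage. They account for $(d/\gamma)^{O(1)}$ queries.

The expected total is thus $O(LmJ/\gamma)+(d/\gamma)^{O(1)}$. By Markov's inequality, it exceeds ten times this bound with probability at most $0.1$. If $m<1/p$, the ellipsoid method uses $(d/\gamma)^{O(1)}$ queries. Substituting~\eqref{eqn:J} proves Part (i). \qed

\subsubsection{Proof of Part (ii)}

The symbols introduced in this proof are local to it. We give a distribution of instances that is hard for every deterministic algorithm. This suffices, by fixing the random bits of a randomized one.

\medskip\noindent{\bf Step I:} We show that $Q=\Omega(\min\{m,\epsilon^{-2}\})$.
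Let $b=10\max\{\epsilon,m^{-1/2}\}$. If $b>1/2$, the claim only says that one query is needed, which $F^i(x)=\pm x_1$ shows. Otherwise let $F^i(x)=\sigma_ix_1$, where the $\sigma_i$ are independent signs with a common mean drawn uniformly from $\{-b,b\}$. By Chebyshev's inequality, their average is within $b/2$ of this mean with probability at least $24/25$. An $\epsilon$-solution then reveals the sign of the mean. Each new sign contributes Kullback--Leibler divergence $O(b^2)$. By Pinsker's inequality, $\Omega(b^{-2})$ queries are needed.

\medskip\noindent{\bf Step II:} We construct the main instance.
Put $l=40\log(2m)$, $\delta=\sqrt{l/d}$ and $\eta=32m\epsilon$. Let
\[
k=\left\lfloor\min\left\{\Big(\frac d{8l}\Big)^{1/2},\ \Big(\frac d{8l\eta^2}\Big)^{1/3}\right\}\right\rfloor,\qquad n=\lfloor k\eta^2\rfloor+1 .
\]
Then $Q^\star=O(\sqrt l\,(k+1)m)$. If $k=0$, Step I proves Part (ii), so assume $k\ge1$. It suffices to show that $Q\ge mk/400$. Our choices give $4\delta^2nk^2\le1$, and hence $nk\le d/2\le m/2$.

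Draw uniformly random orthonormal vectors $v_{a,j}$ for $1\le a\le n$ and $1\le j\le k$. Put $\rho=1/(2k\sqrt{nk})$. The {\em links} of chain $a$ are
\[
u_{a,1}(x)=2k\rho-v_{a,1}^Tx,\qquad u_{a,j}(x)=(v_{a,j-1}-v_{a,j})^Tx\quad(2\le j\le k).
\]
The {\em wall} is
\[
w(x)=\max\{\rho,\ 2\delta N(x)\},\qquad N(x)=\max\{g^Tx:\ \norm g\le1,\ \ g^Tv_{a,j}\le\delta\text{ for all }a,j\}.
\]
Fix $n$ disjoint groups of $m'=\lfloor m/n\rfloor\ge2k$ agents. Give the links of chain $a$ to $k$ distinct, uniformly random agents of group $a$. An agent that holds a link $u$ has cost $\frac12\max\{w,u\}$. Every other agent has cost $\frac12w$. These costs are convex and $1$-Lipschitz.

An agent returns the subgradient of its link only if $u(x)>w(x)$. Otherwise it returns $0$ if $2\delta N(x)\le\rho$, and $\delta g$ if not, where $g$ is the maximizer of least norm in $N(x)$.

The point $x^\circ=\sum_{a,j}(2k-j)\rho\,v_{a,j}$ lies in $\B$, and every link equals $\rho$ there. Also $2\delta N(x^\circ)\le4\delta^2nk^2\rho\le\rho$. Hence $\min_\B F=\rho/2$.

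\medskip\noindent{\bf Step III:} We compare the true run with a simulated one.
Let the algorithm make $q\le nkm'/200$ queries. In the simulation, an initial segment of the vectors of each chain is {\em revealed}, and this segment starts empty. If $v_{a,j}$ is the first unrevealed vector of chain $a$, we call $u_{a,j}$ its {\em front} link. When the holder of a front link $u_{a,j}$ is queried, $v_{a,j}$ is revealed first. Each reply is then computed with only the revealed constraints in $N$, and only the links whose vectors are all revealed. Call the resulting wall function $N'$.

Consider a query point or the output $x$. Let $g$ be the least-norm maximizer in $N'(x)$, and let $x_\perp$ be the component of $x$ orthogonal to the revealed vectors. Given the simulated history, each unrevealed vector $v$ is uniform on a sphere in a subspace of dimension at least $d/2$. So each of the inequalities
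\begin{align}
|g^Tv|\le\delta,\qquad |v^Tx|\le\delta\norm{x_\perp} \label{eqn:hidden}
\end{align}
fails with probability at most $2e^{-l/4}$. There are at most $md$ points and $d$ vectors. So all these inequalities hold with probability at least $0.99$. Assume that they do.

The first inequality makes $g$ feasible for $N(x)$. Hence $N(x)=N'(x)$, with the same least-norm maximizer. Testing the direction of $x_\perp$ gives $N'(x)\ge\norm{x_\perp}$. Thus every unrevealed $v$ satisfies
\begin{align}
|v^Tx|\le\delta N(x)\le w(x)/2. \label{eqn:masked}
\end{align}
If the queried agent's link is omitted in the simulation, then it is not a front link, so both of its vectors are unrevealed. By~\eqref{eqn:masked}, it is at most $w(x)$. Therefore the simulated and true runs coincide.

\medskip\noindent{\bf Step IV:} We bound the progress of the simulation.
Given the history, the holder of a front link is uniform among the agents of its group that hold no earlier link and have not been queried since the link became the front. While fewer than $m'/4$ such queries have been made, the next query finds the holder with probability at most $4/m'$. All other discoveries number at most $4q/m'$ in total. So the expected number of revealed vectors is at most $8q/m'\le nk/25$. With probability at least $23/25$, at least $n/2$ chains still have $v_{a,k}$ unrevealed.

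For each such chain, \eqref{eqn:masked} shows that the output $x$ satisfies
\[
\sum_j\big(u_{a,j}(x)-\rho\big)=k\rho-v_{a,k}^Tx\ge k\rho-w(x)/2 .
\]
Every cost is at least $w/2\ge\rho/2$, and distinct links have distinct holders. Considering the cases $w(x)\le3k\rho/2$ and $w(x)>3k\rho/2$, we get
\[
2m\Big(F(x)-\frac\rho2\Big)\ge\max\Big\{\frac n2\Big(k\rho-\frac{w(x)}2\Big),\ m\big(w(x)-\rho\big)\Big\}\ge\frac{nk\rho}8 .
\]
Thus $F(x)-\min_\B F\ge\sqrt{n/k}/(32m)>\epsilon$ with probability at least $0.9$. This proves $Q\ge nkm'/200\ge mk/400$. \qed

\subsubsection{Proof of Part (iii)}

Projected SGD with averaging has expected error $O(q^{-1/2})$ after $q$ queries~\cite{ny}. By Markov's inequality, $Q=O(\epsilon^{-2})$. For $m\ge d^C$, the term $d^C$ in Part (i) is at most $m$. The better of the two algorithms gives the upper bound, and Part (ii) gives the lower bound, after enlarging $C$ if necessary. \qed

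\end{document}
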